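# Monotone Games: The Price of Competition and Optimal Gradient Complexity for Every Player

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many partial gradients each player must evaluate to find the Nash equilibrium of a smooth, $\mu$-strongly monotone, general-sum game. Let $L_i$ be the smoothness of player $i$ in its own action, and let $B\le\min_i L_i$ bound the antisymmetric part of the game Jacobian. We show that, up to logarithmic factors, the answer is $\mu^{-1}\sqrt{L_i(\mu+B)}\,\log\epsilon^{-1}$. One randomized method attains this bound for all players simultaneously, however strong the symmetric part of their interaction is. The lower bound holds for every randomized algorithm, on quadratic games, and even if the losses of all other players are known. Consequently, quadratic general-sum games are polynomially harder than quadratic zero-sum games. When the interaction varies between pairs of players, we show that a widest-path quantity takes the place of $B$, up to factors polynomial in the number of players.

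## 1 Introduction

Many learning systems consist of several models, each trained on its own loss. Examples include adversarial training, multi-agent learning, and collaboration among clients with private incentives. The participants can differ greatly in conditioning and in the cost of a gradient, so it is natural to count the gradient evaluations of each one separately.

Suppose that player $i\in[n]$ chooses $x_i$ from a nonempty closed convex set $X_i\subseteq\mathbb R^{d_i}$ and incurs the loss $f_i(x)$. With $X=\prod_iX_i$, the equilibrium problem is to find $x^*\in X$ such that

$$
\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in X,\qquad F:=(\nabla_1f_1,\dots,\nabla_nf_n).\tag{1}
$$

The Jacobian of $F$ has a symmetric part, which describes common interest, and an antisymmetric part, which describes competition (Balduzzi et al., 2018). If the antisymmetric part vanishes, then (1) is a minimization problem, and each player needs only the square root of its own condition number. For a general monotone game, the extragradient method charges every player the full condition number of $F$.

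Accelerated rates between these extremes are known under additional structure: zero-sum losses, weak total interaction, an affine operator, or a given splitting into a gradient and a monotone remainder. To our knowledge, the optimal complexity without such structure has remained open. This is the question we address.

### 1.1 Contributions

Define

$$
\Gamma_i:=\frac{\sqrt{(L_i+B)(\mu+B)}}{\mu}.
$$

**Acceleration without a potential.** We give a method that evaluates $\nabla_if_i$ only $\tilde{\mathcal O}(\Gamma_i)$ times, for all $i$ in the same run (Theorem 2). The guarantee is global, allows nonlinear losses and constraints, and depends on $n$ only logarithmically.

**Matching lower bounds.** Every randomized algorithm needs $\Omega(\Gamma_i\log\epsilon^{-1})$ evaluations of $\nabla_if_i$, provided that some other player has $L_j\ge\min\{B,L_i\}$ (Theorem 1). Extra work by the other players does not reduce this number.

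**General-sum versus zero-sum.** Let $L_i/\mu=\kappa$ and $B/\mu=\sqrt\kappa$. Quadratic zero-sum games can be solved with $\tilde{\mathcal O}(\kappa^{1/2})$ gradients, whereas quadratic general-sum games require $\Omega(\kappa^{3/4})$.

**Competition spreads through cooperation.** Under pairwise bounds on the interaction, a player pays for the strongest competition that it can reach through strong links, even if all of its own links are symmetric (Theorem 4).

| Result | Class of games | # $\nabla_if_i$ |
|---|---|---|
| Extragradient (Tseng, 1995) | all | $\mathrm{Lip}(F)/\mu$ |
| Accelerated coordinate descent | $B=0$ | $\sqrt{L_i/\mu}$ |
| Wang & Li (2020) | two-player zero-sum | $\max_j\Gamma_j$ |
| Kovalev & Borodich (2024) | zero-sum, bilinear coupling | $\sqrt{L_i/\mu}+B/\mu$ |
| **Theorem 2** | all | $\Gamma_i$ |
| **Theorem 1** (lower bound, under the proviso above) | quadratic | $\Gamma_i$ |

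*Table 1: Gradient complexity of player $i$, without constant and logarithmic factors.*

### 1.2 Assumptions and Notation

**Notation.** Norms are Euclidean or spectral. We write $F_i=\nabla_if_i$, $J$ for the Jacobian of $F$, and $J_{ij}$ for its blocks. The projection onto $X$ is $\Pi_X$, and $\mathcal N_X$ is the normal cone. Constants hidden by $\mathcal O$, $\Omega$ and $\Theta$ are universal. For $b\ge0$, let

$$
\Lambda_b:=\log\Big(2n+\sum_jL_j/(\mu+b)\Big).
$$

**Assumption 1.** The operator $F$ is continuously differentiable on the whole space, and everywhere

$$
\tfrac12(J+J^\top)\succeq\mu I,\qquad\|J_{ii}\|\le L_i\ \ (i\in[n]),\qquad\|J-J^\top\|\le B,
$$

where $\mu>0$.

Under this assumption, (1) has a unique solution. In a game the blocks $J_{ii}$ are symmetric, but Theorems 2 and 3 do not use this.

**Oracle.** A query $(i,x)$ returns $F_i(x)$. Projections and arithmetic are free, and the parameters of the class are known. An algorithm *solves a class with budgets* $N_1,\dots,N_n<\infty$ if the following holds for every game in the class, in every dimension, and every starting point $x^0\in X$. It makes at most $N_i$ queries to $F_i$ in expectation and returns $\hat x$ with

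$$
\mathbb E\|\hat x-x^*\|^2\le\epsilon\|x^0-x^*\|^2 .
$$

We take $\epsilon\in(0,1)$ and impose no linear-span restriction.

Section 2 discusses special cases and earlier work. Section 3 gives the lower bound and the matching method, and Section 4 treats heterogeneous interactions. Section 5 concludes. All proofs are in the Appendix.

## 2 Classes of Games

### 2.1 Potential Games

If $B=0$, then $F$ is the gradient of a potential (Monderer & Shapley, 1996). Accelerated coordinate descent with probabilities proportional to $\sqrt{L_i}$ applies (Allen-Zhu et al., 2016; Nesterov & Stich, 2017). Hanzely et al. (2023) observed, for two blocks, that this sampling gives each block its own optimal gradient count. We use the same sampling rule and the same accounting.

### 2.2 Zero-Sum Games

For $\min_x\max_yf(x,y)$ with $\|\nabla^2_{xy}f\|\le L_{xy}$, we have $B=2L_{xy}$. Theorem 2 then gives the rate of Wang & Li (2020), with a separate count for each player.

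We claim no optimality within this subclass. With bilinear coupling, and hence for all quadratic zero-sum games, the optimal rate is $\sqrt{L_i/\mu}+B/\mu$ (Ibrahim et al., 2020; Zhang et al., 2022; Kovalev & Borodich, 2024). Saddle-point problems with nonlinear coupling are studied further by Nguyen et al. (2026) and in arXiv:2612.50851.

### 2.3 A Shared Objective with Private Incentives

Let $f_i=\Phi+g_i$. The shared term $\Phi$ does not contribute to $J-J^\top$, so $B$ depends only on the incentives $g_i$.

The closest methods for general-sum games are the decoupled methods of Zindari et al. (2025) and Luo et al. (2026), which primarily aim to save communication. Their rates are governed by the full cross-smoothness, including that of $\Phi$. Theorem 2 removes this dependence from the gradient count. Theorem 1 shows that the term $\sqrt{L_iB}/\mu$ is necessary even when the full cross-smoothness is at most $B$.

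### 2.4 A Single Nearly Symmetric Operator

Azizian et al. (2020) obtain acceleration when the spectrum of $J$ is close to the real axis. Their argument uses polynomial approximation, so it covers affine operators and local convergence. If $F$ is given as a convex gradient plus a *monotone* $B$-Lipschitz operator, the rate $\sqrt{L/\mu}+B/\mu$ is available (Chen et al., 2017; Lan & Ouyang, 2021). Without such a splitting, the optimal rate is as follows.

**Corollary 1.** *Let $L\ge6\mu$, $0\le B\le L$ and $\epsilon\le\min\{1/256,\mu/L\}$. Consider continuously differentiable, $L$-Lipschitz, $\mu$-strongly monotone operators with $\|J-J^\top\|\le B$. The optimal expected number of evaluations of $F$ is*

$$
\Theta\Big(\mu^{-1}\sqrt{L(\mu+B)}\,\log\epsilon^{-1}\Big).
$$

## 3 Minimax Optimal Methods

### 3.1 Lower Complexity Bounds

Let $L_{-i}:=\max_{j\ne i}L_j$.

**Theorem 1.** *Let $n\ge2$, $\min_jL_j\ge2\mu$ and $\epsilon\le1/256$. If an algorithm solves the unconstrained quadratic games satisfying Assumption 1, then for every $i$*

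$$
N_i=\Omega\left(\frac{\sqrt{L_i\mu}+B+\sqrt{L_i\min\{B,L_{-i}\}}}{\mu}\,\log\frac1\epsilon\right).
$$

*In particular, $N_i=\Omega(\Gamma_i\log\epsilon^{-1})$ whenever $L_{-i}\ge\min\{B,L_i\}$. If $B\le\min_jL_j$, the bound remains valid when all cross blocks $J_{jl}$, $j\neq l$, have norm at most $B$ and all losses other than $f_i$ are disclosed in advance.*

The condition $L_{-i}\ge\min\{B,L_i\}$ fails for at most one player. It holds for everyone as soon as two players have $L_j\ge B$.

The hard instance adds a *look-ahead* term to the tridiagonal chain of Nesterov (2018). A second player copies the action of player $i$. Through this copy, coordinate $k$ of $F_i$ depends on coordinate $k+m$ with strength of order $B$. Looking ahead reveals no new coordinate to the algorithm. The term is not monotone, but the chain compensates for it as long as $Bm^2\lesssim L_i$. It acts as a drift of size $Bm\approx\sqrt{L_iB}$, which spreads the equilibrium over about $\sqrt{L_iB}/\mu$ coordinates.

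### 3.2 Accelerated Coordinate Descent for Games

Fix a center $u$ and a number $\lambda>0$ with $\lambda\ge6000B$. We have not optimized the constants. Let

$$
G(x):=F(x)+\lambda(x-u),
$$

and let $p=p(u)$ solve the variational inequality of $G$ on $X$. In place of function values we use work integrals:

$$
I(a,b):=\int_0^1\langle G(a+t(b-a)),b-a\rangle\,dt,\qquad h_u(x):=I(p,x).
$$

Clearly $I(a,b)=-I(b,a)$. Strong monotonicity and the definition of $p$ give

$$
I(a,b)\ge\langle G(a),b-a\rangle+\tfrac\lambda2\|b-a\|^2,\qquad h_u(x)\ge\tfrac\lambda2\|x-p\|^2\quad(x\in X).\tag{2}
$$

Work depends on the path, and $B$ controls by how much.

**Lemma 1.** *For all $a,b,c$,*

$$
|I(a,b)+I(b,c)+I(c,a)|\le\tfrac B2\|a-b\|\,\|c-b\|.
$$

One could apply Lemma 1 at every iteration, as in the analysis of inexact gradients (d'Aspremont, 2008). Coordinate descent follows a jagged path, however, and this would lose a polynomial factor in $n$. We instead bound the circulation around the entire path. The argument is the dyadic subdivision used for the Lévy area in rough path theory (Lyons, 1998).

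**Lemma 2.** *Let $w^{j+1}-w^j=d^j+\xi^j$ for $0\le j<m$, where all vectors are square integrable and $(\xi^j)$ is a martingale difference sequence. Then*

$$
\mathbb E\Big|\sum_{j<m}I(w^j,w^{j+1})-I(w^0,w^m)\Big|\le B\Big(m\sum_{j<m}\mathbb E\|d^j\|^2+\frac{\lceil\log_2m\rceil}2\sum_{j<m}\mathbb E\|\xi^j\|^2\Big).
$$

Algorithm 1 uses the update of Fercoq & Richtárik (2015) with constant momentum and the parameters

$$
\kappa=\sum_j\Big(1+\frac{L_j}\lambda\Big),\quad\ell_i=L_i+\lambda+8B\log_2\kappa,\quad\gamma_i=\sqrt{\frac\lambda{\ell_i}},\quad\theta=\Big(\sum_j\gamma_j^{-1}\Big)^{-1},\quad\pi_i=\frac\theta{\gamma_i}.
$$

> **Algorithm 1: one epoch with center $u$**
>
> **Input:** $x^0=z^0\in X$. Set $T=\lceil12/\theta\rceil$.
>
> For $k=0,\dots,T-1$:
> 1. Set $y^k=(1-\theta)x^k+\theta z^k$ and draw player $i$ with probability $\pi_i$.
> 2. Set $z_i^{k+1}=\Pi_{X_i}\big(z_i^k-\frac{\gamma_i}{2\lambda}G_i(y^k)\big)$ and keep the other blocks of $z^k$.
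> 3. Set $x^{k+1}=y^k+\gamma_i(z^{k+1}-z^k)$.
>
> **Output:** a uniformly random one of $x^0,\dots,x^{T-1}$.

**Lemma 3.** *The output $x^+$ of an epoch lies in $X$ and satisfies $\mathbb Eh_u(x^+)\le\frac12h_u(x^0)$. The epoch makes at most $13\sqrt{\ell_i/\lambda}$ queries to $F_i$ in expectation.*

We also need to convert distances into bounds on $h_u$ and on residuals. Let $\bar L=2\lambda\kappa$. The *projected step* from $a$ returns

$$
a'=\Pi_X\big(a-G(a)/\bar L\big),\qquad v=G(a')-G(a)+\bar L(a-a').
$$

**Lemma 4.** *We have $v-G(a')\in\mathcal N_X(a')$, and*

$$
\|a'-p\|\le2\|a-p\|,\qquad\|v\|\le12\lambda\kappa\|a-p\|,\qquad h_u(a')\le24\lambda\kappa\|a-p\|^2.
$$

### 3.3 Removing the Regularization

We place Algorithm 1 inside the proximal point method (Rockafellar, 1976), as Wang & Li (2020) do with their inner solver. To avoid solving each subproblem to high accuracy, we estimate $p(u)$ without bias by randomized telescoping (Rhee & Glynn, 2015). Asi et al. (2021) and Carmon et al. (2022) use this device for proximal points in minimization.

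> **Algorithm 2: ACD-Game**
>
> Set $\lambda=\mu+6000B$ and $u=x^0$. Obtain $x$ from $x^0$ by a projected step followed by $\lceil\log_2(24\kappa)\rceil$ epochs.
>
> Repeat $\lceil(2\lambda/\mu)\log(2/\epsilon)\rceil$ times:
> 1. Draw $\tau\ge1$ with $\Pr(\tau=j)=2^{-j}$, and set $x^{(0)}=x$.
> 2. For $j=0,\dots,\tau$, obtain $x^{(j+1)}$ from $x^{(j)}$ by nine epochs with center $u$.
> 3. Set $u\leftarrow x^{(1)}+2^\tau(x^{(\tau+1)}-x^{(\tau)})$ and $x\leftarrow x^{(1)}$.
>
> **Output:** $\Pi_X(u)$.

**Theorem 2.** *Algorithm 2 solves the class defined by Assumption 1 with budgets*

$$
N_i=\mathcal O\left(\frac{\sqrt{(L_i+B\Lambda_B)(\mu+B)}}\mu\Big(\log\frac2\epsilon+\frac{\mu\Lambda_B}{\mu+B}\Big)\right),\qquad i\in[n].
$$

The last term is a one-time initialization cost, and it is dominated once $\log\epsilon^{-1}\ge\Lambda_B$. The bound is then within a factor $\mathcal O(\sqrt{\Lambda_B})$ of $\Gamma_i\log\epsilon^{-1}$. It is within a constant factor for every player with $L_i\ge B\Lambda_B$.

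## 4 Heterogeneous Interactions

A single strongly competing pair makes $B$ large. We now determine which players must pay for it.

### 4.1 A Multi-Rate Method

Partition the players into groups $1,\dots,K$, ordered from slow to fast. We write $x_{(k)}$ for the actions of group $k$, and $x_{<k}$, $x_{>k}$, $x_{\ge k}$ for those of the corresponding ranges of groups.

**Assumption 2.** There are numbers $B_1\le\dots\le B_K$ such that, everywhere and for each $k$,

$$
\|J_{(k)(k)}-J_{(k)(k)}^\top\|\le B_k,\qquad\|J_{(k),>k}\|\le B_k .
$$

Let $\lambda_k=\mu\,2^{\lceil\log_2(1+6000B_k/\mu)\rceil}$, so that $\lambda_{k+1}/\lambda_k$ is an integer. Level $k$ keeps an anchor $w^k$ in the space of $x_{\ge k}$. The anchors persist between calls.

> **Algorithm 3: $\mathrm{Level}(k,x_{<k})$**
>
> 1. Let $G(\zeta)=F_{(k)}(x_{<k},\zeta,w^k_{>k})+\sum_{j\le k}\lambda_j(\zeta-w^j_{(k)})$. This has the form of Section 3.2 on $X_{(k)}$, with $\lambda=\sum_{j\le k}\lambda_j$ and $B=B_k$. Starting from $w^k_{(k)}$, apply a projected step, $\lceil\log_2(2^{16}K^2\kappa^3)\rceil$ epochs, and another projected step. Call the result $(x_{(k)},v)$.
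> 2. If $k<K$, call $\mathrm{Level}(k+1,x_{\le k})$ exactly $\lambda_{k+1}/\lambda_k$ times, and let $x$ be a uniformly random one of the outputs.
> 3. Set $e=v+F_{(k)}(x)-F_{(k)}(x_{\le k},w^k_{>k})$ and $w^k\leftarrow(x_{(k)}-e/\lambda_k,\ x_{>k})$. Return $x$.

A *stage* initializes all anchors at the current point, calls $\mathrm{Level}(1)$ exactly $K\lambda_1/\mu$ times, and moves to a uniformly random output.

The nesting is that of gradient sliding (Lan & Ouyang, 2021; Kovalev & Borodich, 2024), and step 3 is the correction of Solodov & Svaiter (1999) and Tseng (2000). We sample an inner iterate rather than average the iterates, because the interaction between levels need not be monotone.

**Theorem 3.** *Under Assumptions 1 and 2, $\lceil\log_2\epsilon^{-1}\rceil$ stages solve (1). For every player $i$ in group $k$,*

$$
N_i=\mathcal O\left(K\Lambda_0\,\frac{\sqrt{(L_i+B_k\Lambda_0)(\mu+B_k)}}\mu\,\log\frac2\epsilon\right).
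$$

### 4.2 Games on Networks

**Assumption 3.** The game satisfies Assumption 1, except that the bound involving $B$ is replaced by

$$
\|J_{ij}\|\le\sigma_{ij},\qquad\|J_{ij}-J_{ji}^\top\|\le\beta_{ij}\qquad(i\ne j).
$$

Here $\sigma$ and $\beta$ are symmetric, and $0\le\beta_{ij}\le\sigma_{ij}\le\min\{L_i,L_j\}$.

Define the *exposure* of player $i$ as

$$
b_i:=\max\ \min\{\sigma_{i_0i_1},\dots,\sigma_{i_{r-2}i_{r-1}},\ \beta_{i_{r-1}i_r}\},
$$

where the maximum is over all walks $i=i_0,i_1,\dots,i_r$ with $r\ge1$ and distinct consecutive players. Every link but the last is measured by its total strength, and the last by its competitive strength.

**Theorem 4.** *Let $n\ge2$, $\min_jL_j\ge2\mu$ and $\epsilon\le1/256$, and put*

$$
N_i^\star=\mu^{-1}\sqrt{L_i(\mu+b_i)}\,\log\epsilon^{-1}.
$$

*One algorithm solves the class defined by Assumption 3 with $N_i=\mathcal O(n^2\Lambda_0^{3/2}N_i^\star)$ for all $i$. Every algorithm that solves this class has $N_i=\Omega(n^{-3/2}N_i^\star)$ for all $i$.*

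## 5 Conclusions and Directions for Future Research

We have shown that the gradient complexity of a player in a strongly monotone game is governed by the geometric mean of its own smoothness and the competition it is exposed to. Three questions remain.

**A single stiff player.** If $L_{-i}\ll B\ll L_i$, our bounds for player $i$ need not match. The lower bound contains $\sqrt{L_iL_{-i}}$ where the upper bound contains $\sqrt{L_iB}$.

**Dependence on the number of players.** We do not know whether $\Lambda_B$ is necessary in Theorem 2, or what the exact dependence on $n$ is in Theorem 4.

**Noise and adaptivity.** Our methods use exact gradients and known parameters. It would be useful to remove both requirements.

## Appendix: Technical Proofs

### A.1 Proof of Lemma 1

Parametrize the triangle by $b+s(a-b)+t(c-b)$ with $s,t\ge0$ and $s+t\le1$. By Green's theorem, the circulation equals, up to sign, the integral of $\langle(J-J^\top)(a-b),c-b\rangle$ over this parameter region. The region has area $1/2$. ∎

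### A.2 Proof of Lemma 2

Let $\nu=\lceil\log_2m\rceil$, and pad the path with zero increments to length $2^\nu$. To each dyadic interval of length at least two, assign the triangle formed by the path at the interval's endpoints and midpoint. The circulations of these triangles sum to the quantity we want to bound, because each interior chord appears once in each direction.

If the two halves of an interval have increments $\Delta$ and $\Delta'$, Lemma 1 bounds its circulation by $\frac B4(\|\Delta\|^2+\|\Delta'\|^2)$. For an interval $\mathcal I$ of length $2^l$, Cauchy–Schwarz and orthogonality of martingale differences give

$$
\mathbb E\|\Delta_{\mathcal I}\|^2\le2^{l+1}\sum_{j\in\mathcal I}\mathbb E\|d^j\|^2+2\sum_{j\in\mathcal I}\mathbb E\|\xi^j\|^2 .
$$

Sum over all dyadic intervals with $0\le l<\nu$ and use $2^\nu\le2m$. ∎

### A.3 Proof of Lemma 3

Write $h=h_u$. We have $\gamma_i\le1$, $\theta\le\pi_i\le1$ and $12\le T\theta\le13$. The expected number of queries to $F_i$ is $T\pi_i\le13/\gamma_i$.

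**Feasibility.** Define $\bar z^0=z^0$ and $\bar z^{k+1}=(1-\theta)\bar z^k+\theta z^k$, so that $\bar z^k\in X$. Every block satisfies $x_j^{k+1}=y_j^k+\gamma_j(z_j^{k+1}-z_j^k)$. By induction, $x_j^k=\gamma_jz_j^k+(1-\gamma_j)\bar z_j^k$. Hence $x^k\in X$.

**One iteration.** Condition on the past and drop the index $k$. Let $\delta_i$ be the change in $z_i$ if player $i$ is drawn, and put

$$
Q=\lambda\sum_i\pi_i\|\delta_i\|^2,\qquad t=x^+-y .
$$

Since $\pi_i\gamma_i=\theta$, $\ell_i\gamma_i^2=\lambda$ and $\pi_i\ge\theta$,

$$
\mathbb Et=\theta\delta,\qquad\mathbb E\big[\ell_i\|t\|^2\big]=Q,\qquad\|\theta\delta\|^2\le\theta Q/\lambda.\tag{3}
$$

The vector $t$ is supported on block $i$, where the diagonal block of the Jacobian of $G$ has norm at most $\ell_i$. Therefore

$$
\mathbb EI(y,x^+)\le\theta\langle G(y),\delta\rangle+Q/2 .
$$

The projection inequality gives

$$
\langle G_i(y),z_i+\delta_i-p_i\rangle\le\frac\lambda{\gamma_i}\big(\|z_i-p_i\|^2-\|z_i+\delta_i-p_i\|^2-\|\delta_i\|^2\big).
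$$

Multiplying by $\theta$, summing over $i$ and combining with the previous display,

$$
\mathbb EI(y,x^+)\le\theta\langle G(y),p-z\rangle+\lambda\big(\|z-p\|^2-\mathbb E\|z^+-p\|^2\big)-Q/2 .
$$

Next, $\theta(p-z)=\theta(p-y)+(1-\theta)(x-y)$. By (2) and Lemma 1,

$$
\theta\langle G(y),p-z\rangle\le\theta I(y,p)+(1-\theta)I(y,x)\le-I(x,y)-\theta h(x)+\tfrac{\theta B}2\|y-x\|\,\|x-p\|.
$$

Hence

$$
\mathbb E\big[I(x,y)+I(y,x^+)+\lambda\|z^+-p\|^2\big]+\theta h(x)+\tfrac Q2\le\lambda\|z-p\|^2+\tfrac{\theta B}2\|y-x\|\,\|x-p\|.\tag{4}
$$

**Summation.** Define

$$
\Psi_k=\mathbb E\Big[h(x^k)+\lambda\|z^k-p\|^2+\sum_{j<k}\big(\theta h(x^j)+\tfrac12Q_j\big)\Big],\qquad\Psi=\max_{0\le k\le T}\Psi_k .
$$

All terms are nonnegative, and $\Psi$ is finite because an epoch has finitely many outcomes. By (2), $\Psi_0\le3h(x^0)$. Using also $y^j-x^j=\theta(z^j-x^j)$, we get

$$
\mathbb E\|x^j-p\|^2\le\frac{2\Psi}\lambda,\qquad\mathbb E\|y^j-x^j\|^2\le\frac{4\theta^2\Psi}\lambda,\qquad\sum_{j<T}\mathbb EQ_j\le2\Psi.\tag{5}
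$$

Sum (4) over $j<k$. Replace the work along the path $x^0,y^0,x^1,\dots,x^k$ first by $I(x^0,x^k)$ and then by $h(x^k)-h(x^0)$. This gives $\Psi_k\le\Psi_0+E_1+E_2+E_3$, with the following errors.

* The last terms in (4) contribute $E_1\le\sqrt2\,T\theta^2B\Psi/\lambda\le19B\Psi/\lambda$, by (5) and Cauchy–Schwarz.
* The second replacement costs $E_2\le\frac B2\mathbb E\big[\|x^0-p\|\|x^k-p\|\big]\le B\Psi/\lambda$, by Lemma 1.
* For the first replacement, apply Lemma 2 with $m=2k$. The drifts are $y^j-x^j$ and $\theta\delta^j$, and the corresponding martingale differences are $0$ and $t^j-\theta\delta^j$. By (3) and (5),

$$
E_3\le2T(4T\theta^2+2\theta)\frac{B\Psi}\lambda+\frac{B\lceil\log_22T\rceil}{\min_i\ell_i}\Psi\le1404\frac{B\Psi}\lambda+\frac{B\lceil\log_22T\rceil}{\min_i\ell_i}\Psi .
$$

Since $\kappa\ge n$ and $8B\le\lambda$, we have $1/\theta\le\sum_i\ell_i/\lambda\le\kappa+\kappa\log_2\kappa\le2\kappa^2$. Thus $T\le26\kappa^2$, and

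$$
4B\lceil\log_22T\rceil\le28B+8B\log_2\kappa\le\min_i\ell_i .
$$

With $\lambda\ge6000B$, the errors sum to at most $\Psi/2$. It follows that $\Psi\le6h(x^0)$. The output therefore satisfies $\mathbb Eh(x^+)\le\Psi/(T\theta)\le h(x^0)/2$. ∎

### A.4 Proof of Lemma 4

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $G$ is Lipschitz with constant $\sum_iL_i+B/2+\lambda\le\bar L$.

The inclusion is the optimality condition of the projection. Since $p=\Pi_X(p-G(p)/\bar L)$, we have $\|a'-p\|\le2\|a-p\|$. Therefore $\|v\|\le2\bar L\|a-a'\|\le6\bar L\|a-p\|$. Finally, by (2) and the inclusion,

$$
h_u(a')=-I(a',p)\le\langle G(a'),a'-p\rangle\le\langle v,a'-p\rangle\le12\bar L\|a-p\|^2 .\qquad∎
$$

### A.5 Proof of Theorem 2

Adding the variational inequalities for $p=p(u)$ and $x^*$ gives $\lambda\langle u-p,p-x^*\rangle\ge\mu\|p-x^*\|^2$. Hence

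$$
(1+2\mu/\lambda)\|p-x^*\|^2+\|u-p\|^2\le\|u-x^*\|^2.\tag{6}
$$

The same argument applied to two centers shows that $u\mapsto p(u)$ is nonexpansive.

**Moving the center.** Let $x\in X$, $p'=p(u')$ and $\Delta=\|u-u'\|$. Let $I$ denote the work integral for the center $u$. By Lemma 1,

$$
h_{u'}(x)=I(p',x)+\lambda\langle u-u',x-p'\rangle\le h_u(x)-h_u(p')+\tfrac B2\Delta\|x-p\|+\lambda\Delta\big(\|x-p\|+\Delta\big).
$$

Using $h_u(p')\ge0$, $B\le2\lambda$ and (2), we obtain

$$
h_{u'}(x)\le h_u(x)+\lambda\|x-p\|^2+2\lambda\Delta^2\le3h_u(x)+2\lambda\Delta^2.\tag{7}
$$

**One outer iteration.** Condition on $(u,x)$, and put $H=h_u(x)/\lambda$ and $\rho=2^{-9}$. Regard the whole sequence $(x^{(j)})_{j\ge0}$ as generated independently of $\tau$. By Lemma 3 and (2), $\mathbb E\|x^{(j)}-p\|^2\le2\rho^jH$. The telescoping series converges absolutely, so $\mathbb Eu^+=p$. Moreover,

$$
\mathbb E\|u^+-p\|^2\le4\rho H+2\sum_{j\ge1}2^j\cdot8\rho^jH\le40\rho H .
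$$

By (7) and unbiasedness, $\mathbb EH^+\le3\rho H+2\|u-p\|^2+80\rho H$. Let $\Phi=\|u-x^*\|^2+H/4$. Then

$$
\mathbb E\Phi^+\le\|p-x^*\|^2+\tfrac12\|u-p\|^2+61\rho H\le\frac\Phi{1+\mu/\lambda},
$$

where the last step uses (6), $\mu\le\lambda$ and $122\rho\le1/4$.

**Conclusion.** Lemmas 3 and 4 and inequality (6) give $\mathbb EH\le\|x^0-x^*\|^2$ after the initialization. Thus initially $\mathbb E\Phi\le2\|x^0-x^*\|^2$. Since $\log(1+\mu/\lambda)\ge\mu/(2\lambda)$, the outer iterations reduce $\mathbb E\Phi$ by a factor $\epsilon/2$. The final projection does not increase the error.

An outer iteration uses $9\,\mathbb E(\tau+1)=27$ epochs on average. Therefore

$$
N_i=\mathcal O\Big(\sqrt{\ell_i/\lambda}\,\big((\lambda/\mu)\log(2/\epsilon)+\log(2\kappa)\big)\Big).
$$

It remains to substitute $\lambda=\Theta(\mu+B)$, $\log(2\kappa)=\mathcal O(\Lambda_B)$ and $\ell_i=\mathcal O(L_i+B\Lambda_B)$. ∎

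### A.6 Proof of Theorem 3

**Accuracy of step 1.** Condition on the state at the start of a call. Let $p$ solve the subproblem, let $R=\|w^k_{(k)}-p\|$, and let $a$ be the output of the last epoch. By Lemmas 3 and 4 and (2),

$$
\mathbb E\|a-p\|^2\le\frac{48R^2}{2^{16}K^2\kappa^2}.
$$

Since $\lambda\le K\lambda_k$, Lemma 4 gives $\mathbb E\|v\|^2\le\lambda_k^2R^2/8$ and $\mathbb E\|x_{(k)}-p\|^2\le R^2/4$. The latter implies $R^2\le4\,\mathbb E\|x_{(k)}-w^k_{(k)}\|^2$. By Assumption 2,

$$
\mathbb E\|e\|^2\le2\,\mathbb E\|v\|^2+2B_k^2\,\mathbb E\|x_{>k}-w^k_{>k}\|^2\le\lambda_k^2\,\mathbb E\|x_{\ge k}-w^k\|^2.\tag{8}
$$

**The recursion.** Let $V_k=\sum_{j\ge k}\|w^j-x^*_{\ge j}\|^2$, with $V_{K+1}=0$, and let a superscript $+$ denote values after a call. On the blocks $\ge k$, define

$$
A^k(x)=F(x)+\sum_{j<k}\lambda_j(x-w^j).
$$

We claim that every call at level $k$ satisfies, conditionally on its initial state,

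$$
\mathbb E\langle A^k(x),x-x^*\rangle_{\ge k}\le\frac{\lambda_k}2\big(V_k-\mathbb EV_k^+\big),\tag{9}
$$

where the subscript restricts the inner product to the indicated blocks.

We argue by downward induction on $k$. During step 2, the point $x_{\le k}$ and the anchors $w^1,\dots,w^k$ are fixed. Averaging (9) over the $\lambda_{k+1}/\lambda_k$ inner calls and telescoping gives

$$
\mathbb E\langle A^k(x)+\lambda_k(x-w^k),x-x^*\rangle_{>k}\le\frac{\lambda_k}2\big(V_{k+1}-\mathbb EV_{k+1}^+\big).
$$

For $k=K$ both sides are zero.

On group $k$, the vector $A^k(x)+\lambda_k(x-w^k)-e$ equals $G(x_{(k)})-v$. By Lemma 4, its inner product with $x_{(k)}-x^*_{(k)}$ is nonpositive. Adding the two inequalities and writing $w=w^k$,

$$
\mathbb E\langle A^k(x),x-x^*\rangle_{\ge k}\le\frac{\lambda_k}2\big(V_{k+1}-\mathbb EV_{k+1}^+\big)+\lambda_k\,\mathbb E\langle w-w^+,x-x^*\rangle_{\ge k}.
$$

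On the blocks $\ge k$ we have the identity

$$
2\langle w-w^+,x-x^*\rangle=\|w-x^*\|^2-\|w^+-x^*\|^2-\|w-x\|^2+\|e\|^2/\lambda_k^2 .
$$

Together with (8), this proves (9).

**Conclusion.** For $k=1$, the left side of (9) is at least $\mu\,\mathbb E\|x-x^*\|^2$. A stage started at $x^0$ has $V_1\le K\|x^0-x^*\|^2$. Averaging over its $K\lambda_1/\mu$ calls shows that a stage halves the expected squared distance to $x^*$.

A stage calls level $k$ exactly $K\lambda_k/\mu$ times, and only this level queries group $k$. Each call uses $\mathcal O(1)$ direct queries per player and $\mathcal O(\Lambda_0)$ epochs. Each epoch costs player $i$ at most $\mathcal O\big(\sqrt{1+(L_i+B_k\Lambda_0)/\lambda_k}\big)$ queries in expectation. Multiplying these bounds proves the theorem. ∎

### A.7 Auxiliary Results for the Lower Bounds

In $\mathbb R^D$, let $\mathcal V_k=\mathrm{span}(e_1,\dots,e_k)$ and $\mathcal V_0=\{0\}$. Given $\delta>0$, put $q=e^{-\delta}$ and $g=(q,q^2,\dots,q^D)$.

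A *chain of rate $\delta$ for player $i$* is a family of unconstrained quadratic games on $(\mathbb R^D)^n$, one for each $D$, of the form

$$
F_j(x)=\sum_lA_{jl}x_l-\mathbf 1\{j=i\}\,\alpha e_1 ,
$$

with the following two properties.

1. For all $k$ and $l$, we have $A_{il}\mathcal V_k\subseteq\mathcal V_{k+1}$, and $A_{jl}\mathcal V_k\subseteq\mathcal V_k$ for $j\ne i$.
2. For some nonzero $c\in\mathbb R^n$ independent of $D$, we have $\|F(c_1g,\dots,c_ng)\|\to0$ as $D\to\infty$.

Any operator of this form with symmetric blocks $A_{jj}$ comes from quadratic losses. The next lemma adapts the reduction from adaptive algorithms to block Krylov methods of Chewi et al. (2023).

**Lemma 5.** *Suppose the class of Assumption 1 or 3 contains a chain of rate $\delta$ for player $i$. Any algorithm that solves the unconstrained quadratic games of that class has*

$$
N_i\ge\frac1{8\delta}\log\frac1{16\epsilon}.
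$$

*Proof.* Let $k=\lfloor4N_i\rfloor$ and $Q=\lfloor4\sum_jN_j\rfloor$, and let $\xi$ be the equilibrium of the chain. By property 2 and strong monotonicity, $\|\xi-(c_jg)_j\|\to0$. We may therefore fix $D$ so large that

$$
\sum_j\|\Pi_{\mathcal V_k^\perp}\xi_j\|^2\ge\tfrac12q^{2k}\|\xi\|^2>0 .
$$

Let $M=8nD(Q+1)$. Give each player the action space $\mathbb R^{D\times M}$, let $A_{jl}$ act by left multiplication, and replace $e_1$ by $e_1e_1^\top$. Rotate all action spaces by the same Haar-distributed orthogonal map $U$ of $\mathbb R^{D\times M}$. The oracle for player $j$ now returns $UF_j(U^\top x_1,\dots,U^\top x_n)$. The game remains in the class, and its equilibrium has blocks $U(\xi_je_1^\top)$. The algorithm starts at $0$.

For a subspace $W\subseteq\mathbb R^M$, let

$$
E(t,W)=\mathcal V_t\otimes e_1+\mathbb R^D\otimes W .
$$

By property 1, $F_j$ maps $E(t,W)^n$ into $E(t,W)$ if $j\ne i$, and into $E(t+1,W)$ if $j=i$.

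We generate $U$ gradually. At each moment $U$ has been drawn on a subspace $E=E(t,W)$, where $t$ counts the queries to $F_i$ so far. Conditionally on the history, $U$ is uniform among the orthogonal extensions of this restriction. Initially $t=0$ and $W=\{0\}$.

Process the blocks $v$ of a query one at a time. Let $v'$ be the component of $v$ orthogonal to $UE$. If $v'\ne0$, then $U^\top v'/\|v'\|$ is conditionally uniform on the unit sphere of $E^\perp$. We generate it as the normalized projection onto $E^\perp$ of a fresh standard Gaussian matrix $Z\in\mathbb R^{D\times M}$. We then add the rows of $Z$ to $W$, and draw $U$ on the rest of the enlarged space $E$ from its conditional law. The enlarged space contains $Z$, and hence contains $U^\top v$.

If the query is to $F_i$, we also increase $t$ and extend $U$ in the same way. The answer is now determined by the part of $U$ already drawn, so the invariant is preserved. The output is processed like a query. If the algorithm attempts more than $Q$ queries, we draw all of $U$ and let it continue.

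At most $n(Q+1)$ Gaussian matrices are used. Draw them in advance, and let $\bar W$ be the span of all their rows. By rotation invariance, $\mathbb E\|\Pi_{\bar W}e_1\|^2=1/8$. By Markov's inequality, each of the following events has probability at least $3/4$:

* there are at most $k$ queries to $F_i$;
* there are at most $Q$ queries in total;
* $\|\Pi_{\bar W}e_1\|^2\le1/2$.

All three hold with probability at least $1/4$. In that case each $U^\top\hat x_j$ lies in $E(k,\bar W)$, and so is annihilated by the projection $\Pi_{\mathcal V_k^\perp}\otimes\Pi_{\bar W^\perp}$. Hence

$$
\|\hat x-x^*\|^2\ge\|\Pi_{\bar W^\perp}e_1\|^2\sum_j\|\Pi_{\mathcal V_k^\perp}\xi_j\|^2\ge\tfrac14q^{2k}\|x^*\|^2 .
$$

Averaging the algorithm's guarantee over $U$ gives $\epsilon\ge q^{2k}/16\ge e^{-8\delta N_i}/16$. ∎

**Lemma 6.** *Let $\min_jL_j\ge2\mu$, let $i=i_0,\dots,i_r$ be distinct players with $r\ge1$, and let $0\le b\le\min_lL_{i_l}$. There is a chain for player $i$ with*

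$$
1/\delta=\Omega\big(r^{-3/2}\mu^{-1}\sqrt{L_i(\mu+b)}\big)
$$

*that is $\mu$-strongly monotone and has $\|J_{jj}\|\le L_j$ for all $j$. Only consecutive players on the path interact, through blocks of norm at most $b$. The matrix $J-J^\top$ is supported on the pair $(i_{r-1},i_r)$ and has norm at most $b$.*

*Proof.* Label the players on the path $0,\dots,r$, and give every other player $F_j=\mu x_j$. Write $L$ for the constant $L_i$ of player $0$.

Extend vectors in $\mathbb R^D$ by zeros to all integer indices. Let $(Sy)_k=y_{k+1}$ and $\Delta=2I-S-S^\top$, so that

$$
\langle y,\Delta y\rangle=\sum_{k\in\mathbb Z}(y_k-y_{k+1})^2 .
$$

Put $\eta=L/16$. For parameters $s,a\ge0$ and an integer $m\ge1$, define

$$
F_j(x)=\mu x_j+s\!\!\sum_{\substack{0\le l\le r\\|l-j|=1}}\!\!(x_j-x_l)+\mathbf 1\{j=0\}\,\eta(\Delta x_0-e_1)-\mathbf 1\{j=r-1\}\,a(I-S^m)x_r.\tag{10}
$$

The diagonal blocks are symmetric. Property 1 holds because $S\mathcal V_k\subseteq\mathcal V_k$ and $\Delta\mathcal V_k\subseteq\mathcal V_{k+1}$.

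Let $\omega=\eta(q+q^{-1}-2)$. Up to errors that vanish as $D\to\infty$, we have $\Delta g-e_1=-\omega g$ and $S^mg=q^mg$. Property 2 therefore reduces to the scalar equations

$$
\mu c_j+s\sum_{|l-j|=1}(c_j-c_l)=\mathbf 1\{j=0\}\,\omega c_0+\mathbf 1\{j=r-1\}\,a(1-q^m)c_r,\qquad0\le j\le r.\tag{11}
$$

**Case $b<2^{15}r^3\mu$.** Take $s=a=0$ and $c=(1,0,\dots,0)$, and choose $\delta$ so that $\omega=\mu$. Then $\delta^2\le q+q^{-1}-2=16\mu/L$, which gives the claimed rate in this case. The remaining assertions follow from $0\preceq\Delta\preceq4I$.

**Case $b\ge2^{15}r^3\mu$.** Take

$$
s=\frac b8,\qquad m=\Big\lfloor\sqrt{rL/b}\Big\rfloor\ge1,\qquad\delta=\frac{192r^2\mu}{bm}\le\frac{384\,r^{3/2}\mu}{\sqrt{bL}} .
$$

This is the claimed rate. We have $m\delta\le1$, so $1-q^m\ge m\delta/2$ and

$$
\omega\le2\eta\delta^2\le18432\,r^3\mu^2/b\le\mu .
$$

Define $c$ and $a$ by $c_0=1$ and

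$$
s(c_{j+1}-c_j)=\mu\sum_{l\le j}c_l-\omega\quad(0\le j\le r-2),\qquad c_r=\frac{s\,c_{r-1}}{s+\mu},\qquad a=\frac{\mu\sum_{l\le r}c_l-\omega}{(1-q^m)c_r}.
$$

The first two formulas give (11) for all $j\ne r-1$. The third gives the sum of all equations in (11), and hence the remaining one.

We have $1=c_0\le\dots\le c_{r-1}$ and $c_{r-1}/2\le c_r\le c_{r-1}$. Therefore

$$
0\le a\le\frac{4(r+1)\mu}{m\delta}\le\frac b{24r}=\frac s{3r}.
$$

Each diagonal block has norm at most $\mu+2s+4\eta\,\mathbf 1\{j=0\}$, which is at most that player's smoothness constant. The cross blocks have norm at most $s+2a\le b$, and $\|J-J^\top\|\le2a\le b$.

It remains to check strong monotonicity. Let

$$
\mathcal E=\langle x_0,\Delta x_0\rangle,\qquad P=\sum_{j<r}\|x_j-x_{j+1}\|^2,\qquad C=I-S^m .
$$

Then

$$
\langle x,Jx\rangle-\mu\|x\|^2=\eta\mathcal E+sP-a\langle x_{r-1},Cx_r\rangle .
$$

By Cauchy–Schwarz, $\sum_{k\in\mathbb Z}(x_{0,k}-x_{0,k+m})^2\le m^2\mathcal E$. The left side equals $2\langle x_0,Cx_0\rangle$, and it bounds both $\|Cx_0\|^2$ and $\|C^\top x_0\|^2$. Also $\|C\|\le2$, and $\|x_j-x_0\|^2\le rP$ for every $j\le r$. Expanding $x_{r-1}$ and $x_r$ around $x_0$ gives

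$$
\langle x_{r-1},Cx_r\rangle\le\tfrac12m^2\mathcal E+2m\sqrt{rP\mathcal E}+2rP\le\tfrac32m^2\mathcal E+3rP .
$$

Finally, $\frac32am^2\le L/16=\eta$ and $3ra\le s$. Hence $\langle x,Jx\rangle\ge\mu\|x\|^2$. ∎

### A.8 Proof of Theorem 1

For $\epsilon\le1/256$ we have $\log\frac1{16\epsilon}\ge\frac12\log\frac1\epsilon$. Apply Lemmas 5 and 6 with $r=1$, a partner attaining $L_{-i}$, and $b=\min\{B,L_i,L_{-i}\}$. This gives

$$
N_i=\Omega\big(\mu^{-1}\sqrt{L_i(\mu+b)}\,\log\epsilon^{-1}\big).\tag{12}
$$

In the labels of (10), the partner's loss is $\frac\mu2\|x_1\|^2+\frac s2\|x_1-x_0\|^2$, and each remaining player has loss $\frac\mu2\|x_j\|^2$. These losses do not depend on the rotation $U$, so they may be disclosed. If $B\le\min_jL_j$, then $b=B$, and (12) proves the whole theorem, including its last assertion.

To obtain the term $B/\mu$ in general, we use the standard bilinear chain (Ibrahim et al., 2020; Zhang et al., 2022). Let $\beta=B/4>0$, choose $q\in(0,1)$ with $q+q^{-1}-2=\mu^2/\beta^2$, and put $c_0=1$ and $c_1=\beta(1-q)/\mu$. With player $i$ labelled $0$, set

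$$
F_0=\mu x_0+\beta(I-S^\top)x_1-\beta c_1e_1,\qquad F_1=\mu x_1-\beta(I-S)x_0 ,
$$

and $F_j=\mu x_j$ for the other players. Assumption 1 and property 1 are immediate. Property 2 holds because $(I-S^\top)g=(1-q^{-1})g+e_1$, and $(I-S)g=(1-q)g$ up to a vanishing error. Since $\delta\le4\mu/B$, Lemma 5 gives $N_i=\Omega((B/\mu)\log\epsilon^{-1})$.

Either $b=\min\{B,L_{-i}\}$, or $L_i\le B$ and hence $\sqrt{L_i\min\{B,L_{-i}\}}\le B$. In both cases the two bounds imply the stated one. ∎

### A.9 Proof of Theorem 4

**Upper bound.** The definition of exposure gives $b_i\ge\beta_{ij}$ and $b_i\ge\min\{\sigma_{ij},b_j\}$ for all $j\ne i$. In particular, $b_j>b_i$ implies $\sigma_{ij}\le b_i$.

Group the players by the value of their exposure, in increasing order, so that $K\le n$. Consider a group with exposure $b$. Every block of $J-J^\top$ within the group has norm at most $b$, the diagonal ones being zero. Every block $J_{ij}$ with $i$ in this group and $j$ in a later group also has norm at most $b$. Assumption 2 therefore holds with $B_k=nb$. Apply Theorem 3 and use $b_i\le L_i$.

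**Lower bound.** Take a walk attaining $b_i$. Stop it at its first visit to either endpoint of its last edge, erase loops, and append that edge. Since $\beta$ is symmetric, this gives a simple path with $r\le n-1$ edges that still attains $b_i$.

Every edge of the path has $\sigma\ge b_i$, the last has $\beta\ge b_i$, and every player on it has $L_j\ge b_i$. The chain of Lemma 6 with $b=b_i$ thus satisfies Assumption 3, and Lemma 5 completes the proof. ∎

### A.10 Proof of Corollary 1

For the upper bound, apply Theorem 2 with $n=1$. We have $B\Lambda_B\le2B+L=\mathcal O(L)$ and $\Lambda_B=\mathcal O(\log\epsilon^{-1})$.

For the lower bound, apply Theorem 1 with two players, $L_1=L_2=L/3$, and asymmetry bound $B/3$. The operators of these games are Lipschitz with constant $2L/3+B/6\le L$. One evaluation of $F$ amounts to one query to each player. ∎
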